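# The Six Approximation Exponents of the Difference-Max Model for Analytic Functions in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous piecewise affine regression fits a difference of two maxima of $k$ affine functions. We determine how fast the best possible fit improves with $k$ when the regression function is real analytic in two variables and not affine. On small squares around almost every point, the best error is $k^{-\alpha+o(1)}$ in the mean, least-squares and uniform norms, with
$$\alpha\in\{1,\ 4/3,\ 10/7,\ 3/2,\ 8/5,\ 2\}.$$
All six values occur. Where the Hessian is indefinite, the exponent is decided by the roots of a quadratic polynomial built from the derivatives of the function. The upper bounds are constructive. The lower bounds hold for all parameter values, so they limit every algorithm at every sample size.

## 1. Introduction

The accuracy of a fitted regression model depends on the data, the optimization method and the model itself. Cui, Pang and Sen [5] developed a majorization-minimization method for a class of nonconvex, nondifferentiable estimation problems. Their main application is least squares in the difference-max model
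$$\psi(z)=\max_{1\le i\le k_1}\ell_i(z)-\max_{1\le j\le k_2}m_j(z),\qquad \ell_i,\ m_j\ \text{affine}.\tag{1.1}$$
With $k_1,k_2\le4$, they report substantial gains over linear regression. We ask how much more can be gained by adding terms, even with unlimited data and exact global optimization. We work with two input features, as in the synthetic experiments of [5].

With $k$ terms in each maximum, the standard guarantee in dimension $d$ is an error of order $k^{-2/d}$. It comes from approximating the two parts of a difference-of-convex decomposition separately [1, 11]. More recent work treats Lipschitz targets [2] and targets that belong to the model [7].

In the plane this guarantee is $k^{-1}$, and it can be far from the truth. The identity $4xy=(x+y)^2-(x-y)^2$ gives order $k^{-2}$ for $xy$, a fact used in mixed-integer programming [3]. The gain arises because two partitions with $k$ cells can have an overlay with $k^2$ cells. The closest published work that we know is by Davydov and Rabarison [6]. They use overlays to reach the planar order $k^{-6/5}$ with sums of piecewise linear functions that need be neither convex nor continuous. These results leave open the rate of (1.1) for an individual function.

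This paper makes three contributions.

(a) We find the exact local exponent of every non-affine real analytic function of two variables, outside a set of measure zero.

(b) We prove that exactly six exponents occur. For example, $\log(y+x^2/2)$ has exponent $3/2$ and $xy+y^4$ has exponent $8/5$.

(c) We prove a rigidity statement for smooth saddle functions. A sufficiently accurate fit forces certain differential expressions to be small, however the cells of the fit are shaped.

## 2. The Model and Its Approximation Exponents

Let $\mathcal M_k$ consist of the functions $\psi=g-h$ on $\mathbb R^2$, where $g$ and $h$ are maxima of at most $k$ affine functions. For a closed square $\Omega$, put
$$E_k^1=\inf_{\psi\in\mathcal M_k}\frac1{|\Omega|}\int_\Omega|f-\psi|,\qquad E_k^\infty=\inf_{\psi\in\mathcal M_k}\max_\Omega|f-\psi|.$$

**Theorem 2.1.** *Let $f$ be real analytic and not affine on a connected open set $U\subseteq\mathbb R^2$. There are an open set $U_0$ of full measure in $U$ and a locally constant function*
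$$\alpha:U_0\to\{1,\ 4/3,\ 10/7,\ 3/2,\ 8/5,\ 2\}$$
*with the following property. For each $z\in U_0$, each sufficiently small square $\Omega$ centered at $z$, and each $\gamma>\alpha(z)$, there are $c,C>0$ such that*
$$c\,k^{-\gamma}\le E_k^1\le E_k^\infty\le C\,k^{-\alpha(z)}\qquad\text{for all }k\ge1.$$
*Each of the six values occurs for some $f$.*

Suppose that the input is uniform on $\Omega$ and the output has conditional mean $f$ and finite variance. The excess squared prediction error of $\psi$ is then the mean of $(f-\psi)^2$. By the theorem, its infimum over $\mathcal M_k$ is $k^{-2\alpha+o(1)}$.

We write $H=H(z)=\nabla^2f(z)$, $H(u,v)=u^THv$ and $u\wedge v=\det(u,v)$. The tangent plane at $z$ is the affine function
$$\tau[z](x)=f(z)+\nabla f(z)^T(x-z).$$
The symbols $\lesssim$ and $\asymp$ hide constants independent of $k$ and $\psi$. A *cell* of $g$ is a polygon in $\Omega$, with nonempty interior, consisting of the points where a given term attains the maximum. Thus $\psi$ is concave on cells of $g$ and convex on cells of $h$.

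**Lemma 2.2.** *There is $c_0=c_0(\Omega)>0$ with the following property. Given a maximum of at most $k$ affine functions, one can assign to some of its cells $P$ an open subset, called its core, a unit vector $v_P$, and numbers $0<\omega_P\le L_P$ with $\omega_PL_P=c_0/k$, such that*
$$z+[-L_P,L_P]v_P+[-\omega_P,\omega_P]v_P^\perp\subset\operatorname{int}P$$
*for all $z$ in the core. The cores cover at least $95\%$ of $\Omega$.*

*Proof.* Discard the cells of area less than $|\Omega|/(100k)$. By John's ellipse theorem, each remaining $P$ contains a rectangle $z_P+B$, with $B$ centered at zero and $|B|\gtrsim|P|$. Take the interior of $0.99P+0.01z_P$ as the core. Use the rectangle $0.01B$, decreasing its width if necessary. ∎

We shall repeatedly use one consequence. If a vector $y_P$ is chosen in each of these centered rectangles, then for every integrable $e$,
$$\sum_P\int_{\text{core of }P}|e(z+y_P)|\,dz\le\int_\Omega|e|.\tag{2.1}$$

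The cases without saddles are elementary.

**Proposition 2.3.** *Let $f$ be smooth near $z$, and let $\Omega$ be a sufficiently small square centered at $z$.*

(a) *If $\det H(z)>0$, then $E_k^1\asymp E_k^\infty\asymp k^{-1}$.*

(b) *If $H(z)\ne0$, then $E_k^1\gtrsim k^{-2}$.*

(c) *If $H$ has rank one near $z$, then $E_k^\infty\lesssim k^{-2}$.*

*Proof.* In (a) and (c) we may assume that $f$ is convex.

(a) Tangent planes on a grid give the upper bound. On the core of a cell $P$ of $g$, the centered second difference of $f-\psi$ with step $L_Pv_P$ is $\gtrsim L_P^2\ge c_0/k$. Now apply (2.1).

(b) Choose a direction in which the second derivative of $f$ does not vanish on $\Omega$. On each line in this direction, $\psi$ has at most $2k$ pieces. A piece of length $l$ contributes $\gtrsim l^3$ to the integral of the error. Use Hölder's inequality and integrate over the lines.

(c) The map $z\mapsto\tau[z]$ has constant rank one, so it is constant on the leaves of a foliation by curves. Take the tangent planes of $k$ leaves at spacing $O(1/k)$. ∎

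In Sections 3–5 we assume $\det H<0$.

## 3. A Detour: Tangent Planes and Conjugate Directions

The affine pieces $\ell_i-m_j$ of an accurate fit should be close to tangent planes of $f$, and they depend additively on $i$ and $j$. We therefore measure how far the tangent planes are from being additive.

### 3.1. The additive defect

For small vectors $X,Y$, define a point $\zeta$ near $z$ and a number $\delta_z(X,Y)$ by
$$\tau[z+X]+\tau[z+Y]-\tau[z]=\tau[\zeta]+\delta_z(X,Y).\tag{3.1}$$
This is possible because $\nabla f$ is locally invertible.

Put $\Gamma=H^{-1}D^3f[u,v,\cdot]$. On triples $(z,u,v)$, consider the vector fields
$$\mathcal D=(u,\,0,\,-\Gamma),\qquad\mathcal D'=(v,\,-\Gamma,\,0).$$
The flow of $\mathcal D$ keeps $u$ and $Hv$ fixed, and $\mathcal D'$ does the same with the roles exchanged. Both preserve $H(u,v)$. We call $u,v$ *conjugate* if $H(u,v)=0$. Define
$$T_n(z;u,v)=\mathcal D^n\big[H(v,v)\big]=\frac{d^n}{ds^n}\Big|_{s=0}(H(z)v)^TH(z+su)^{-1}(H(z)v).$$
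Then $T_1=-D^3f[u,v,v]$, and
$$T:=T_2=2H(\Gamma,\Gamma)-D^4f[u,u,v,v]\tag{3.2}$$
is symmetric in $u,v$. Each $T_n$ is invariant under affine changes of variables and homogeneous of degree one in $f$.

Let $F$ be the local Legendre transform, given by $F(\nabla f(z))=z^T\nabla f(z)-f(z)$. Up to normalization, $T$ is the Ma–Trudinger–Wang tensor [10] of the cost $F(\xi+\xi')$. The next two lemmas adapt calculations from optimal transport; see Kim and McCann [8].

**Lemma 3.1.** *We have $\delta_z(X,Y)=H(X,Y)+N(X,Y)$, where $N$ and its first derivatives vanish when $X=0$ or $Y=0$. Moreover,*
$$\partial_s^n\partial_t^2\,\delta_z(su,tv)\big|_{s=t=0}=T_n(z;u,v)\qquad(n\ge2).$$

*Proof.* Put $\xi_X=\nabla f(z+X)$ and $\Delta=\xi_Y-\xi_0$. Then
$$\delta_z(X,Y)=F(\xi_X+\Delta)-F(\xi_X)-F(\xi_0+\Delta)+F(\xi_0).$$
We have $\nabla F(\xi_X)=z+X$ and $\nabla^2F(\xi_X)=H(z+X)^{-1}$. Expansion in $t$ gives
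$$\delta_z(X,tv)=tH(X,v)+\frac{t^2}2\Big(D^3f[X,v,v]+(Hv)^T\big(H(z+X)^{-1}-H^{-1}\big)Hv\Big)+O(t^3).$$
Both claims follow from this and the symmetry of $\delta_z$. ∎

Call $f$ *$M$-regular* if $H(0)=\operatorname{diag}(1,-1)$ and if, on the ball of radius $1/M$ about zero, $H^{-1}$ and the derivatives of orders two to four are bounded by $M$.

**Lemma 3.2.** *Let $f$ be $M$-regular, and suppose $|T|\le\kappa$ on all conjugate unit pairs over this ball. For $u=(1,0)$ and $v=(0,1)$, we have $|\delta_0(su,tv)|\le C\kappa$ whenever $|s|,|t|\le c$. The constants depend only on $M$.*

*Proof.* For bounded $V$ and $|u'|\asymp1$, a change of size $O(|H(V,u')|)$ makes $V$ conjugate to $u'$. Hence $|T(z;V,u')|\lesssim\kappa+|H(V,u')|$.

Fix $t$. Put $d(s)=\delta_0(su,tv)$, $V=\zeta-su$ and $\xi'=H(su)u$, and let
$$\phi(\rho)=\xi'^TH(su+\rho V)^{-1}\xi'.$$
Differentiation gives $d'=\xi'^TV$ and
$$d''=\phi(1)-\phi(0)-\phi'(0)=\int_0^1(1-\rho)\,T(su+\rho V;V,u_\rho)\,d\rho,$$
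where $u_\rho=H(su+\rho V)^{-1}\xi'$. At $su+\rho V$ we have $H(V,u_\rho)=d'$. Thus $|d''|\lesssim\kappa+|d'|$. Since $d(0)=d'(0)=0$, Gronwall's inequality finishes the proof. ∎

### 3.2. A quadratic polynomial

Now let $f$ be analytic. Choose local analytic coordinates $(\beta_1,\beta_2)$ whose coordinate vectors $e_1,e_2$ satisfy $H(e_1,e_1)=H(e_2,e_2)=0$. In this subsection, subscripts $1,2$ on functions other than the coordinates denote derivatives in $\beta_1,\beta_2$.

Regard $\tau$ as a surface in the three-dimensional space of affine functions. Since $d\tau(v)=H(v,\cdot-z)$, its tangent space consists of the functions that vanish at $z$. The value of $\tau_{ij}$ at $z$ is $-H(e_i,e_j)$. Hence $\tau_1,\tau_2,\tau_{12}$ form a basis, and
$$\tau_{11}=a\tau_1+p\tau_2,\qquad\tau_{22}=q\tau_1+b\tau_2\tag{3.3}$$
for analytic functions $a,b,p,q$. Define $R(w)=\mathcal A+\mathcal Bw+\mathcal Cw^2$, where
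$$\mathcal A=p_1-2ap,\qquad\mathcal B=4pq-a_2-b_1,\qquad\mathcal C=q_2-2bq.$$
The equation $R(w)=0$ is the compatibility condition of the system
$$w_1=2(aw-qw^2),\qquad w_2=2(p-bw).\tag{3.4}$$
Calculations of this kind belong to the classical affine theory of translation surfaces [4]. We prove what we need.

**Lemma 3.3.** *For $u=\lambda e_1+\nu e_2$ and $v=\lambda e_1-\nu e_2$,*
$$T(z;u,v)=-2H(e_1,e_2)\,(\mathcal A\lambda^4+\mathcal B\lambda^2\nu^2+\mathcal C\nu^4).\tag{3.5}$$

*Proof.* Linearly independent conjugate vectors have directions $e_1\pm\mu e_2$ with $\mu\ne0$. On the manifold of such triples $(z,u,v)$, put $w=\mu^2$. By homogeneity and continuity, it suffices to evaluate at $u=e_1+\mu e_2$ and $v=e_1-\mu e_2$.

The affine function $d\tau(v)$ is constant along $\mathcal D$, because $Hv$ is constant and $H(u,v)=0$. Therefore
$$\mathcal D(\tau_1-\mu\tau_2)=(a-q\mu^2)\tau_1+(p-b\mu^2-\mathcal D\mu)\tau_2$$
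is parallel to $\tau_1-\mu\tau_2$. This gives $\mathcal D\mu=p+a\mu-b\mu^2-q\mu^3$. It follows that the form
$$\vartheta=dw-2(aw-qw^2)\,d\beta_1-2(p-bw)\,d\beta_2$$
annihilates $\mathcal D$. By symmetry it annihilates $\mathcal D'$. Direct differentiation gives $d\vartheta\equiv-2R(w)\,d\beta_1\wedge d\beta_2$ modulo $\vartheta$. Hence
$$\vartheta([\mathcal D,\mathcal D'])=-d\vartheta(\mathcal D,\mathcal D')=-4\mu R(w).$$

On the other hand, the bracket has zero $z$-component, and its $u$-component is $\dot u=-\mathcal D\Gamma$. Since $Hv$ is constant along $\mathcal D$, we have $H(\dot u,v)=\mathcal DT_1=T$. The bracket thus changes $\mu$ at the rate $T/H(e_1,e_2)$, and
$$\vartheta([\mathcal D,\mathcal D'])=2\mu T/H(e_1,e_2).$$
Comparing the two expressions proves (3.5). ∎

**Lemma 3.4.** *If $\mathcal A\equiv\mathcal B\equiv0$ and $\mathcal C$ has no zeros, then the curves $\beta_2=\mathrm{const}$ are straight and $f$ is affine on them.*

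*Proof.* Put $\bar p=p_2+bp$, $\bar q=q_1+aq$ and $K=a_2+pq$. Expanding $(\tau_{11})_{22}=(\tau_{22})_{11}$ in the basis $\tau_{12},\tau_1,\tau_2$ gives
$$a_2=b_1,\qquad K_2+q\bar p=\bar q_1+bK,\qquad\bar p_2+aK=p\bar q+K_1.$$
The hypotheses give $p_1=2ap$, $a_2=b_1=2pq$ and $K=3pq$. Using also $q_2=\mathcal C+2bq$, we obtain
$$\bar p_1=2a\bar p+6p^2q,\qquad\bar p_2=4p\bar q,\qquad\bar q_1=4q\bar p+3p\,\mathcal C.$$
Consequently,
$$(\bar p_1)_2=8ap\bar q+16pq\bar p+6p^2\mathcal C,\qquad(\bar p_2)_1=8ap\bar q+16pq\bar p+12p^2\mathcal C.$$
Thus $p\equiv0$. By (3.3), along a curve $\beta_2=\mathrm{const}$ the function $\tau_1$ stays proportional to one nonconstant affine function. It vanishes at the current point, so the curve is straight. Finally, $H(e_1,e_1)=0$ makes $f$ affine there. ∎

### 3.3. Five types of saddles

In a connected chart, discard the zeros of each of $\mathcal A,\mathcal B,\mathcal C,\mathcal B^2-4\mathcal A\mathcal C$ that does not vanish identically. Near a remaining point, either $R\equiv0$, or its positive roots are analytic functions $w(z)$ of constant multiplicity.

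Call such a root *integrable* if it solves (3.4) identically. For each nonintegrable root, also discard the points where both equations in (3.4) hold. By analyticity, only a null set has been discarded. Every remaining point has a neighborhood of one of the following types.

| Type $m$ | Condition | $\alpha=2m/(m+2)$ |
|---|---|---|
| $4$ | no positive root, and $R$ is not of type $8$ | $4/3$ |
| $5$ | a simple positive root, and no integrable one | $10/7$ |
| $6$ | a nonintegrable double positive root | $3/2$ |
| $8$ | $R=\mathcal Cw^2$ with $\mathcal C\ne0$, or $R=\mathcal A\ne0$ | $8/5$ |
| $\infty$ | $R\equiv0$, or an integrable positive root | $2$ |

**Lemma 3.5.** *At a remaining point $z$, let $w$ be a positive root of multiplicity $j\in\{1,2\}$. Let $u,v$ be nonzero multiples of $e_1+\sqrt w\,e_2$ and $e_1-\sqrt w\,e_2$.*

(a) *If the root is integrable, then $\delta_z(su,tv)=0$ for small $s,t$.*

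(b) *Otherwise $\delta_z(su,tv)=O((|s|+|t|)^{4+j})$, and $T_{2+j}(z;u,v)$ and $T_{2+j}(z;v,u)$ are not both zero.*

*Proof.* Put $\Sigma=\mu^2-w(z)$. Since $\vartheta$ annihilates both fields, (3.4) holds at $z$ exactly when $\mathcal D\Sigma=\mathcal D'\Sigma=0$ at $(z,u,v)$.

(a) Both flows preserve $\{\Sigma=0\}$, so the direction fields $e_1\pm\sqrt w\,e_2$ have straight integral curves. Use these as coordinate lines, with axes $z+su$ and $z+tv$. The constancy of $d\tau(v)$ along $\mathcal D$ makes $\tau_{st}$ parallel to $\tau_t$. Likewise it is parallel to $\tau_s$. Hence $\tau_{st}=0$, and the defect in (3.1) vanishes.

(b) By (3.5), locally $T=T_*\Sigma^j$ with $T_*\ne0$. On $\{\Sigma=0\}$ we therefore have $\mathcal D^iT=0$ for $i<j$, and $\mathcal D^jT=j!\,T_*(\mathcal D\Sigma)^j$. The same holds for $\mathcal D'$. This proves the second claim. By Lemma 3.1, the only monomials of degree at most five in $\delta_z(su,tv)$ are $s^2t^2$, $s^3t^2$ and $s^2t^3$. Their coefficients are multiples of $T$, $\mathcal DT$ and $\mathcal D'T$, which proves the first claim. ∎

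## 4. The Construction of Accurate Fits

Locally, we use tangent planes along two conjugate lines.

**Lemma 4.1.** *Let $f$ be $M$-regular, $u=(1,0)$ and $v=(0,1)$. For $0<r\le c(M)$ and $n\ge1$, some $\psi\in\mathcal M_n$ satisfies*
$$\max_{|x|\le r}|f(x)-\psi(x)|\le\frac{Cr^2}{n^2}+\max_{|s|,|t|\le2r}|\delta_0(su,tv)|.$$

*Proof.* For $|x|\le r$, put
$$\psi_*(x)=\max_{|s|\le2r}\tau[su](x)+\min_{|t|\le2r}\tau[tv](x)-\tau[0](x).$$
By (3.1), this equals $\max_s\min_t\big(\Lambda(s,t)+\delta_0(su,tv)\big)$, where $\Lambda(s,t)=\tau[\zeta(s,t)](x)$.

The map $\zeta$ fixes zero and has derivative $I+O(r)$. It therefore takes the value $x$ in $(-2r,2r)^2$. At that point, $\nabla\Lambda=0$ and $\Lambda=f(x)$. Throughout the square, $\nabla^2\Lambda=\operatorname{diag}(-1,1)+O(r)$. The point is thus a saddle point, and $\max_s\min_t\Lambda=f(x)$. Hence $|\psi_*-f|$ is at most the maximal defect.

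The two extrema in $\psi_*$ occur at interior critical points of functions with bounded second derivatives. Restricting each variable to $n$ equally spaced values changes them by $O(r^2/n^2)$. ∎

To join local fits, we add a large convex function to both maxima. This device is familiar from piecewise affine decompositions; compare [9].

**Lemma 4.2.** *Let $\lambda_1,\dots,\lambda_J$ be affine, and let $\psi_i=g_i-h_i\in\mathcal M_n$. Suppose $\varepsilon>0$ and $|f-\psi_i|\le\varepsilon$ on $\{z\in\Omega:\lambda_i=\max_j\lambda_j\}$. Then $E_{Jn}^\infty\le2\varepsilon$.*

*Proof.* Put $\psi=\max_i(g_i+t\lambda_i)-\max_j(h_j+t\lambda_j)$. If $i$ and $j$ attain the two maxima at $z$, then $\psi_j(z)\le\psi(z)\le\psi_i(z)$. Both $\lambda_i(z)$ and $\lambda_j(z)$ are within $O(1/t)$ of $\max_l\lambda_l(z)$. By compactness, for large $t$ both local fits are within $2\varepsilon$ of $f(z)$, uniformly in $z$. ∎

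**Proposition 4.3.** *On sufficiently small squares about a point of type $m$, we have $E_k^\infty\lesssim k^{-2m/(m+2)}$. For $m=\infty$ the exponent is $2$.*

*Proof.* *Type $\infty$.* Lemma 3.2 with $\kappa=0$, or Lemma 3.5(a), gives an independent conjugate pair with zero defect. Apply Lemma 4.1 once, after an affine change of variables.

*Types $4,5,6$.* Use the directions $e_1\pm\sqrt w\,e_2$, with $w=1$ for type $4$ and a positive root otherwise. Lemmas 3.1 and 3.5 give a defect $O(r^m)$ at scale $r$, uniformly on $\Omega$. Divide $\Omega$ into squares of side $r$ with centers $z_i$. These are the cells of the functions $\lambda_i(z)=2z^Tz_i-|z_i|^2$. Apply Lemma 4.1 on each with $n\asymp r^{1-m/2}$, and join the fits. The error is $O(r^m)$, with $k\asymp r^{-1-m/2}$ terms.

*Type $8$.* Exchanging coordinates if needed, assume $R=\mathcal Cw^2$. For $z\in\Omega$ and $0<\omega\le1$, put
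$$\Phi(x)=z+x_1e_1(z)+\omega x_2e_2(z),\qquad\tilde f=\omega^{-1}f\circ\Phi.$$
By Lemma 3.4, $f\circ\Phi$ is affine on $x_2=0$. Hence the derivatives of $\tilde f$ of orders two to four are bounded on a fixed ball, uniformly in $\omega$. Also $-\det\nabla^2\tilde f\asymp1$. After a linear change with bounded norm and inverse, $\tilde f$ is $M$-regular for a fixed $M$.

The function $\beta_2\circ\Phi$ is constant on $x_2=0$, so its gradient is $O(\omega)$. On conjugate pairs, (3.5) reads
$$T=-2H(e_1,e_2)\,\mathcal C\,d\beta_2(u)^2\,d\beta_2(v)^2.$$
Lemma 3.2 therefore applies to $\tilde f$ with $\kappa\lesssim\omega^3$. Lemma 4.1, with $n\asymp\omega^{-3/2}$, approximates $f$ within $O(\omega^4)$ on the image under $\Phi$ of a fixed ball.

Cut $\Omega$ along level lines of $\beta_2$ at spacing $c\omega$. If $\Omega$ and $c$ are small, each strip lies in one such image. For each cutting line, take an affine function that vanishes on it and is positive on the side of larger $\beta_2$. The strips are the cells of the successive partial sums of these functions. Lemma 4.2 gives error $O(\omega^4)$ with $k\asymp\omega^{-5/2}$ terms. ∎

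## 5. A Lower Bound for Arbitrary Fits

An arbitrary fit need not resemble this construction. Its cells may be very long, and the two families may be almost parallel. We show that an accurate fit nevertheless contains a grid on which the defect is small.

### 5.1. From cells to tangent planes

Write $A\lessapprox B$ if $A\le C(\log k)^CB$, with $C$ independent of $k$ and $\psi$.

**Proposition 5.1.** *Let $f$ be $C^\infty$ near a closed square $\Omega$, with $\det H<0$ on $\Omega$. Fix $4/3<\gamma<2$ and $0<\eta<1/12$. Suppose that $k$ is large and some $\psi\in\mathcal M_k$ has mean absolute error at most $\varepsilon=k^{-\gamma}$. Then there are a point $z$ within distance $o(1)$ of $\Omega$ and conjugate vectors $u,v$ of length at most one such that*
$$H(u,u)=-H(v,v)=S\gtrsim k^{\gamma-2-4\eta}$$
*and*
$$|T_j(z;u,v)|+|T_j(z;v,u)|\lessapprox\varepsilon\qquad(j=2,3,4).$$

*Proof.* Put $e=f-\psi$, $S_0=1/(k^2\varepsilon)$ and $\sigma=k^{-\eta/2}$. Fix an integer $n\ge1+4/\eta$. Apply Lemma 2.2 to $g$ and $h$. Denote their cells by $P$ and $Q$, and the corresponding unit vectors by $v_P$ and $u_Q$.

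**Step 1: curvature along the cells.** We claim that on a set of area at least $|\Omega|/2$, contained in cores of both families,
$$H(u_Q,u_Q)\gtrsim S_0/L_Q^2,\qquad-H(v_P,v_P)\gtrsim S_0/L_P^2.\tag{5.1}$$

Let $K$ be a large constant. For a cell $Q$, put
$$\omega=\min(\omega_Q,\sqrt{K\varepsilon}),\qquad l=K\varepsilon/\omega,\qquad y(x)=x_1l\,u_Q+x_2\omega\,u_Q^\perp,$$
where $x\in[-1,1]^2$. For large $k$ we have $\omega\le l\le L_Q$ and $l^4\lesssim\varepsilon^2+\varepsilon^4k^4=o(\varepsilon)$. Since $\psi$ is convex on $Q$, every core point $z$ satisfies
$$H(y,y)\ge-|e(z+y)|-|e(z-y)|-2|e(z)|-\varepsilon.$$
Consider the quadratic form $W(x)=H(y(x),y(x))/(K\varepsilon)$. By (2.1) and Markov's inequality, its negative part has mean at most $41/K$ on $[-1,1]^2$, except for $z$ in a set of area at most $|\Omega|/10$.

Let $M=\max_\Omega\|H\|$. Then $|W_{12}|,|W_{22}|\le M$ and $\det W=\det H\le-c$. Suppose $W_{11}\le M$. Replacing $W_{11}$ by $\max(W_{11},-M)$ can only increase the form. The result lies in a compact family, independent of $K$, of forms that each take a negative value. Its negative part thus has mean bounded away from zero, which is impossible for large $K$.

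Therefore $W_{11}>M$, that is, $H(u_Q,u_Q)>M\omega^2/(K\varepsilon)$. This forces $\omega^2<K\varepsilon$, so $\omega=\omega_Q=c_0/(kL_Q)$. The first inequality in (5.1) follows. The second is symmetric.

**Step 2: fixing the scales.** The difference $H(u_Q,u_Q)-H(v_P,v_P)$ is $O(|u_Q\wedge v_P|)$. By (5.1), both $\min(L_P,L_Q)$ and $|u_Q\wedge v_P|$ lie between a fixed negative power of $k$ and a constant.

Dyadic pigeonholing gives numbers $L,\theta$ and a set $G$ of area $\gtrsim(\log k)^{-2}$ on which
$$L\le\min(L_P,L_Q)<2L,\qquad\theta\le|u_Q\wedge v_P|<2\theta,\qquad|H(u_Q,u_Q)|\lesssim\theta.\tag{5.2}$$
Moreover, $\theta L^2\gtrsim S_0$. Put
$$r_1=Lk^{-\eta},\qquad r=Lk^{-2\eta},\qquad S=\theta r^2,\qquad\tilde\varepsilon=\varepsilon/S.$$
Then $S\gtrsim k^{\gamma-2-4\eta}$ and $\varepsilon\le\tilde\varepsilon\lesssim k^{-4\eta}$.

By (2.1), we may discard at most half of $G$ and assume the following for every $z\in G$. The value $|e(z)|$ is $\lessapprox\varepsilon$, and so are the means of $|e(z+su_Q)|$ and $|e(z+sv_P)|$ over $|s|\le r\sqrt{\tilde\varepsilon}$.

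**Step 3: an affine normalization.** Each $z\in G$ carries the segments $z+[-L,L]u_Q$ and $z+[-L,L]v_P$. Two segments of the same family that meet lie in the same cell, so they are parallel. This yields the following fact in any affine coordinates.

(∗) If two segments of one family pass through points at distance at most $d$, and extend at least $D$ on both sides of those points, then the sine of their angle is at most $d/D$.

Consider the rectangles $B(z)=z+[-r_1,r_1]u_Q+[-\theta r_1,\theta r_1]u_Q^\perp$. If $B(z)$ meets $B(z')$, then (∗) bounds the sine of the angle between their axes by $4\theta k^{-\eta}$. Hence $z'$ belongs to the concentric dilate $5B(z)$. A maximal disjoint family has bounded total area. It therefore provides $z_*\in G$ such that $G$ has density $\gtrsim(\log k)^{-2}$ in $5B(z_*)$.

Let $u_*,v_*$ be the unit vectors at $z_*$. Put
$$\Phi(x)=z_*+r(x_1u_*+x_2v_*),\qquad\tilde f=S^{-1}f\circ\Phi.$$
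In the coordinates $x$, the set $5B(z_*)$ has diameter $O(k^\eta)$ and area $\asymp k^{2\eta}$. All segments have half-length $\gtrsim k^{2\eta}$. By (∗), the two families through $G\cap5B(z_*)$ are horizontal and vertical up to angles $O(k^{-\eta})$. In the original coordinates, this gives $|u_Q\wedge u_*|\lesssim\theta$.

To bound the derivatives of $\tilde f$, consider
$$\chi(s,t)=\frac{f(z_*+r_1su_*+\theta r_1tu_*^\perp)}{\theta r_1^2}\qquad\text{on }[-6,6]^2.$$
Each derivative of order at least two that involves $t$ is $O(1)$. By (5.2), $\chi_{ss}=O(1)$ at the points corresponding to $G\cap5B(z_*)$. Thus $\chi_{ss}(s,0)=O(1)$ on a set of measure $\gtrsim(\log k)^{-2}$.

The $n$th derivative of $\chi_{ss}(\cdot,0)$ is $O(r_1^n/\theta)=O(1)$. Interpolate this function at $n$ points of that set with mutual distances $\gtrsim(\log k)^{-2}$. Lagrange's formula and Rolle's theorem show that its derivatives up to order $n$ are $\lessapprox1$. Hence all derivatives of $\chi$ of orders $2,\dots,n+2$ are $\lessapprox1$.

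Choose a unit square in the coordinates $x$ in which $G\cap5B(z_*)$ has area $\gtrsim(\log k)^{-2}$, and translate it to $[0,1]^2$. The coordinates $x$ and $k^\eta(s,t)$ differ by an affine map whose linear part has bounded norm and inverse. On every ball of fixed radius about this square, we obtain
$$-\det\nabla^2\tilde f\asymp1,\qquad|D^j\tilde f|\lesssim\sigma^{j-2}\quad(2\le j\le n+2).\tag{5.3}$$
For $j\ge3$, the gap between $k^{-\eta}$ and $\sigma$ absorbs the logarithms. For $j=2$, use the constant bound at a point of $G$ and the bound for $j=3$.

**Step 4: a grid.** Label a point of $G$ in the chosen square by $(s,t)$. Here $s$ is the abscissa where its nearly vertical segment meets $x_2=0$, and $t$ is the ordinate where its nearly horizontal segment meets $x_1=0$.

The label $s$ determines the first line and its cell $P$. Likewise $t$ determines the second line and $Q$. The labeling is thus injective. It is piecewise affine, has Jacobian $1+o(1)$, and moves points by $O(k^{-\eta})$. Its image has area $\gtrsim(\log k)^{-2}$.

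Two applications of Hölder's inequality show that the tuples $(s_0,\dots,s_n,t_0,\dots,t_n)$ with every $(s_i,t_j)$ in the image have measure $\gtrsim(\log k)^{-2(n+1)^2}$. Choose one in which the $s_i$, and also the $t_j$, are mutually $\gtrapprox1$ apart. We obtain points
$$x_{ij}=(s_i,t_j)+O(k^{-\eta})$$
of $G$ lying in $P_i\cap Q_j$. The affine pieces $a_{ij}$ of $S^{-1}\psi\circ\Phi$ at these points satisfy
$$a_{ij}=a_{i0}+a_{0j}-a_{00}.\tag{5.4}$$

Let $z=\Phi(x_{ij})$ and $\phi(s)=e(z+sru_Q)/S$. Convexity of $\psi$ on $Q$ and (5.3) give
$$\phi(s)\le\phi(0)+s\phi'(0)+Cs^2\qquad(|s|\le\sqrt{\tilde\varepsilon}).$$
Average over the half of this interval on which $s\phi'(0)\le0$. By Step 2, $|\phi'(0)|\lessapprox\sqrt{\tilde\varepsilon}$. Concavity gives the same bound along $v_P$. Hence
$$|(\tilde f-a_{ij})(x_{ij})|\lessapprox\tilde\varepsilon,\qquad|\nabla(\tilde f-a_{ij})(x_{ij})|\lessapprox\sqrt{\tilde\varepsilon}.$$

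By (5.3), there is a point $\zeta_{ij}$ at distance $\lessapprox\sqrt{\tilde\varepsilon}$ from $x_{ij}$ with $\nabla\tilde f(\zeta_{ij})=\nabla a_{ij}$. The tangent plane there differs from $a_{ij}$ by a constant of size $\lessapprox\tilde\varepsilon$.

From now on, $H,\delta,N$ refer to $\tilde f$ at $\zeta_{00}$. The defect is defined for all bounded increments, because $\nabla\tilde f$ is $C^1$-close to an invertible affine map on every fixed ball. Put $X_i=\zeta_{i0}-\zeta_{00}$ and $Y_j=\zeta_{0j}-\zeta_{00}$. Then (5.4) gives
$$|\delta(X_i,Y_j)|\lessapprox\tilde\varepsilon.\tag{5.5}$$

**Step 5: the Taylor coefficients.** By (5.3), $\tilde f(x)=\sigma^{-2}f_0(\sigma x)$, where $f_0$ has bounded inverse Hessian and bounded derivatives of orders $2,\dots,n+2$. The defect scales in the same way. Thus $|D^j\delta|\lesssim\sigma^{j-2}$ for $3\le j\le n+1$.

On bounded sets, Lemma 3.1 now gives $|N|+|\nabla N|\lesssim\sigma$. The Taylor remainder of $N$ after degree $n$ is $O(\sigma^{n-1})=O(\tilde\varepsilon)$.

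In particular, (5.5) gives $|H(X_1,Y_1)|\lesssim\sigma$. The off-diagonal entry of $H$ is therefore $\lessapprox\sigma$. Its diagonal entries have opposite signs and absolute values $\asymp1$.

Put $u=X_1/|X_1|$, and let $v$ be a unit vector exactly conjugate to $u$. These vectors lie along the coordinate axes up to errors $\lessapprox\sigma$. Write
$$X_i=s_i'u+p_iv,\qquad Y_j=t_j'v+q_ju.$$
Then $s_0'=t_0'=p_0=q_0=p_1=0$. The $s_i'$ are mutually $\gtrapprox1$ apart, as are the $t_j'$. Let $\rho$ be the largest of all $|p_i|$ and $|q_j|$.

Choose polynomials $\pi,\varpi$ of degree at most $n$ with $\pi(s_i')=p_iH(v,v)$ and $\varpi(t_j')=q_jH(u,u)$. Define
$$W(s,t)=t\,\pi(s)+s\,\varpi(t)+\sum_{a,b\ge2,\ a+b\le n}c_{ab}s^at^b,$$
where the sum is the Taylor polynomial of $N(su,tv)$. At $(s_i',t_j')$, the first two terms add up to $H(X_i,Y_j)$. Hence
$$|W(s_i',t_j')|\lessapprox\tilde\varepsilon+\sigma\rho\qquad(0\le i,j\le n).$$

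Interpolation in each variable gives the same bound for every coefficient of $W$. This bounds the $c_{ab}$, the coefficients of degree at least two of $\pi$ and $\varpi$, and the sum of their linear coefficients. The equation $\pi(s_1')=0$ bounds the two linear coefficients separately. Therefore $\rho\lessapprox\tilde\varepsilon+\sigma\rho$.

Since $\sigma$ is a negative power of $k$, we conclude that $\rho\lessapprox\tilde\varepsilon$, and then $|c_{ab}|\lessapprox\tilde\varepsilon$. By Lemma 3.1, the expressions $T_2,T_3,T_4$ of $\tilde f$, in both orders of $u,v$, have size $\lessapprox\tilde\varepsilon$.

Rescale $u,v$ by factors $\asymp1$, and exchange them if necessary, so that $H(u,u)=-H(v,v)=1$. Returning to $f$ multiplies these values and the $T_j$ by $S$. The vectors acquire length $O(r)=o(1)$, and $\Phi(\zeta_{00})$ is within $o(1)$ of $\Omega$. ∎

### 5.2. The matching exponents

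**Proposition 5.2.** *On sufficiently small squares about a point of type $m\in\{4,5,6,8\}$, we have $E_k^1\gtrsim k^{-\gamma}$ for every $\gamma>2m/(m+2)$.*

*Proof.* Work in a compact neighborhood of $\Omega$ that contains no discarded point. Let $u,v$ be conjugate vectors of length at most one, with $H(u,u)=-H(v,v)=S>0$. We claim that
$$\max_{2\le j\le4}\big(|T_j(z;u,v)|+|T_j(z;v,u)|\big)\gtrsim S^{m/2}.\tag{5.6}$$
Write $u=\lambda e_1+\nu e_2$. Then $v=\pm(\lambda e_1-\nu e_2)$, with $|\lambda\nu|\asymp S$ and $|\lambda|,|\nu|\lesssim1$.

For type $8$, (3.5) gives $|T|\gtrsim\min(|\lambda|,|\nu|)^4\gtrsim S^4$.

For the other types, put $w=\nu^2/\lambda^2$, so that $|T|\asymp S^2|R(w)|/w$. Each coefficient of $R$ is either identically zero or bounded away from zero. Neither $(\mathcal A,\mathcal B)$ nor $(\mathcal B,\mathcal C)$ is zero. Thus $|R(w)|/w$ is bounded below outside any fixed neighborhood of the positive roots. This proves (5.6) there, and settles type $4$.

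Near a positive root, $|u|\asymp|v|\asymp\sqrt S$. The expression $T_{m-2}$ has total degree $m$ in $(u,v)$. Lemma 3.5(b) and continuity complete the proof of (5.6).

We may assume $\gamma<2$. If $E_k^1<k^{-\gamma}$ for infinitely many $k$, then Proposition 5.1 and (5.6) imply
$$\frac m2(\gamma-2-4\eta)\le-\gamma$$
for every small $\eta>0$. Hence $\gamma\le2m/(m+2)$, a contradiction. Since $E_k^1$ is nonincreasing, a constant accounts for the finitely many remaining $k$. ∎

*Proof of Theorem 2.1.* If $\det H\equiv0$, take $U_0=\{H\ne0\}$. It has full measure, and Proposition 2.3(b),(c) gives $\alpha=2$.

Otherwise $\{\det H=0\}$ is a null set. Let $U_0$ consist of $\{\det H>0\}$ and the points retained in Section 3.3, for a countable cover of $\{\det H<0\}$ by charts. On the first part, Proposition 2.3(a) gives $\alpha=1$. On the second, Proposition 4.3 gives the upper bounds. The lower bounds come from Proposition 5.2 and, for type $\infty$, from Proposition 2.3(b). The next section exhibits all six values. ∎

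## 6. Examples

**Example 1 ($\alpha=1$ and $\alpha=2$).** The function $x^2+y^2$ has a definite Hessian. The function $xy$ has $T\equiv0$, so it is of type $\infty$.

**Example 2 ($\alpha=4/3$).** Let $f=xy+x^4+y^4$. At the origin, with $u=(\lambda,\nu)$ and $v=(\lambda,-\nu)$, formula (3.2) gives $T=-24(\lambda^4+\nu^4)$. The discriminant of $R$ is negative nearby, so the type there is $4$.

**Example 3 ($\alpha=10/7$).** Let $f=xy+x^4-y^4+x^5$. At the origin, $T=-24(\lambda^4-\nu^4)$ and $T_3=-120\lambda^5$. Nearby there is exactly one positive root. It is simple, and it is not integrable because $T_3\ne0$. The type there is $5$. In Examples 2 and 3, the conditions persist under analytic perturbations that are small in $C^5$.

**Example 4 ($\alpha=3/2$).** Let $f=\log(y+x^2/2)$. The affine maps
$$(x,y)\mapsto(tx+c,\ t^2y-tcx-c^2/2),\qquad t>0,$$
act transitively on its domain and change $f$ by constants. It therefore suffices to calculate at $(0,1)$. There $H=\operatorname{diag}(1,-1)$, and the nonzero derivatives of orders three and four are
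$$f_{xxy}=-1,\quad f_{yyy}=2,\quad f_{xxxx}=-3,\quad f_{xxyy}=2,\quad f_{yyyy}=-6.$$
For $u=(\lambda+\nu,\lambda-\nu)$ and $v=(\lambda-\nu,\lambda+\nu)$, we obtain $T=3(\lambda^2-\nu^2)^2$. Thus $R$ has a double positive root everywhere. The lower right entry of $H(s,1)^{-1}$ is $s^4/4-1$, so $T_4=6$ for the pair $(1,0),(0,1)$. The root is not integrable, and the type is $6$.

**Example 5 ($\alpha=8/5$).** Let $f=xy+y^4$, and use the coordinates $x=\beta_1-2\beta_2^3$, $y=\beta_2$. Then $\nabla f=(\beta_2,\ \beta_1+2\beta_2^3)$. In (3.3) we have $a=b=p=0$ and $q=12\beta_2$. Hence $R=12w^2$, and the type is $8$.

These examples complete the list of local exponents for analytic targets in the plane. The theorem does not give the exact rate on squares that meet the exceptional set. For the four intermediate exponents, it also leaves open whether the factor $k^{o(1)}$ can be replaced by a constant. Finally, it describes the best fits in the model, and does not assert that a local optimization method will find them.
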